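# The Price of Random Standard Errors in Inference on the Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bonferroni interval for the best-looking of $m$ candidates needs only a valid confidence interval for each candidate. The zoom correction of Zrnic and Fithian is shorter when few candidates compete, but it needs the scale of the noise to be fixed in advance. We determine exactly how much of this adaptivity survives when the standard errors may depend on the data in an arbitrary way. Under a union bound, a valid procedure can use error level $a_k$ whenever $k$ candidates are in contention if and only if $a_1+\dots+a_m\le\alpha$. We introduce the *staircase correction*, which attains every such sequence and has a closed form. When the levels sum to $\alpha$, it is contained, at every data point, in every other valid confidence set that attains them. We also show that the zoom correction with a common plug-in standard error has worst-case miscoverage exactly $\min\{1,\alpha(1+\frac12+\dots+\frac1m)\}$, although it is valid in Student's model. The results extend to known dependence, to arbitrary marginal intervals, and to adaptive sampling.

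## 1 Introduction

A leaderboard, a multi-arm trial and a batch of A/B tests all end with a report on the candidate that scored highest. That candidate owes part of its score to luck, so its usual error bar is too short. A Bonferroni correction repairs the error bar, but it charges for every candidate, however hopeless.

Zrnic and Fithian [21] showed that this charge is avoidable. Their zoom correction is never wider than the Bonferroni interval. If only $k$ candidates are close to the top, it approaches the interval at error level $\alpha/k$. Shi and Barber [16] obtain stronger guarantees of the same kind for Gaussian estimates.

Both methods measure gaps between candidates on a known scale. Often, however, the width of an error bar is itself random. Empirical Bernstein intervals estimate a variance, and on a live leaderboard the amount of data collected on a model depends on its earlier results. None of this affects the Bonferroni correction. It is therefore natural to ask whether one can zoom in on the winner knowing only that each error bar is valid.

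We show that one can, at a price that can be computed exactly. With a known scale, the levels $a_k=\alpha/k$ are all available at once. With random standard errors, the levels must share one budget:
$$a_1+a_2+\dots+a_m\le\alpha .$$
Thus the best uniform guarantee is $a_k=\alpha/(kH_m)$, where $H_m=\sum_{k\le m}1/k$. The choice $a_k=\alpha/(k(k+1))$ gives a clear winner the level $\alpha/2$, however many candidates it beat. Once the levels exhaust the budget, there is a single smallest valid confidence set. In other words, the behavior of a procedure at infinite gaps determines the best it can do at every finite gap.

Our method follows the plan of [21]: we define a test for the whole mean vector, invert it, and project. The zoom test allocates error according to the gaps between the means, which requires a unit of measurement. Our test uses only their order.

### 1.1 Problem setup

We observe estimates $X\in\mathbb R^m$ of a fixed vector $\theta$, with $m\ge2$, and standard errors $s\in(0,\infty)^m$. The winner is $\hat\imath=\arg\max_jX_j$, with ties broken by a fixed rule. Our only assumption is the tail bound of [21], imposed on the studentized errors $Z_j=|X_j-\theta_j|/s_j$:
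$$P(\exists j: Z_j>v_j)\le \mathbf S(v)\qquad\text{for all }v\in\mathbb R_+^m. \tag{1}$$
The dependence between $s$ and $X$ is otherwise unrestricted. We consider two kinds of bound.

- **Union bound.** $\mathbf S(v)=\min\{1,\sum_jS(v_j)\}$, where $S$ is continuous and strictly decreasing from $S(0)=1$ to $S(\infty)=0$. Then (1) says exactly that each interval $X_j\pm S^{-1}(a)s_j$ has coverage at least $1-a$, for every $a$.
- **Known law.** $\mathbf S(v)=P(\exists j:W_j>v_j)$ for a random vector $W$ with a positive density on $(0,\infty)^m$.

Fix $\alpha\in(0,1)$. A procedure $D=D(X,s)\subseteq\mathbb R$ is *valid* if $P(\theta_{\hat\imath}\in D)\ge1-\alpha$ for every $\theta$ and every law of $(X,s)$ satisfying (1).

### 1.2 Measuring adaptivity

For $\lambda>0$, the *contenders* are the candidates whose intervals of radius $\lambda$ meet that of the winner:
$$N_\lambda=\{j: X_j+\lambda s_j\ge X_{\hat\imath}-\lambda s_{\hat\imath}\}.$$
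A *radius rule* assigns a number $\rho(A)\in(0,\infty)$ to each nonempty $A\subseteq[m]$, nondecreasing under inclusion. A procedure $D$ *attains* $\rho$ if for every $\varepsilon>0$ there is a $\lambda$ such that, for all data,
$$D\subseteq\big[X_{\hat\imath}\pm(\rho(N_\lambda)+\varepsilon)\,s_{\hat\imath}\big]. \tag{2}$$
This is a weak requirement, since the procedure may wait for an arbitrarily large gap before it discards a candidate.

Write $\mathbf S_A(q)$ for the value of $\mathbf S$ at the vector equal to $q$ on $A$ and to $\infty$ elsewhere. The *oracle rule* $q_\alpha$ is defined by $\mathbf S_A(q_\alpha(A))=\alpha$. It gives the simultaneous radius for the candidates in $A$ alone. When $s\equiv1$, the zoom correction is valid and attains $q_\alpha$. We will find all rules that can be attained under (1).

### 1.3 Related work

**Adapting with a known scale.** Locally simultaneous inference [20] and the zoom correction [21] discard uncompetitive candidates using a known bound on the errors. The closest recent work is the Cumulative-Gap interval [16]. It is valid, is never wider than the simultaneous interval, and adapts to the effective number of candidates with thresholds free of $m$. It assumes jointly Gaussian estimates with known variance bounds. Our results show that, under (1) alone, the first two properties rule out any adaptation. Conditional and hybrid inference [1] also rely on a parametric model.

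**Random precision.** False coverage rate methods [4, 18] accept arbitrary marginal intervals or e-value intervals, but when one candidate is selected they use a level of at most $\alpha/m$. Painsky [14] uses empirical variances to infer the identity of the best candidate. Anytime-valid methods exist for ranks [13] and for a lower bound on the best effect in dose-ranging trials [7]. Qu et al. [15] study conditional coverage in a parametric contest where contestants choose their variance. We know of no earlier interval for the winner's mean that adapts to the contenders under (1), and of no lower bound for this problem.

**Ideas from multiple testing.** Using a different test for each ordering of the parameters is an instance of the partitioning principle [8, 17]. Parameter-dependent Bonferroni weights appear in [5]. The inversion of our test has the form of Hochberg's step-up procedure [10]. The factor $H_m$ is familiar from Hommel [11] and Benjamini and Yekutieli [3]. There it pays for dependence between p-values; here it remains even for independent candidates.

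## 2 Staircase test

Fix a radius rule $\rho$. For an ordering $\pi=(\pi_1,\dots,\pi_m)$ of the candidates, define the vector $v^\pi$ by
$$v^\pi_{\pi_k}=\rho(\{\pi_1,\dots,\pi_k\}).$$
Each candidate is thus corrected for itself and the candidates ahead of it. The *cost* of the rule is
$$c(\rho)=\max_\pi\mathbf S(v^\pi).$$
Under the union bound, a rule $\rho(A)=r_{|A|}$ with levels $a_k=S(r_k)$ has cost $\min\{1,\sum_ka_k\}$.

The *staircase test* accepts $\theta$ if there is an ordering $\pi$ such that
$$\theta_{\pi_1}\ge\dots\ge\theta_{\pi_m}\qquad\text{and}\qquad|X_j-\theta_j|<v^\pi_js_j\ \text{ for all }j. \tag{3}$$
An ordering of the true $\theta$ is unknown, but it is not random. Applying (1) to one such ordering, and using the continuity of $\mathbf S$, gives the following.

**Proposition 2.1 (Staircase test).** *The true $\theta$ is rejected with probability at most $c(\rho)$.*

## 3 Confidence set for the winner

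Let $\widehat C$ be the set of accepted vectors, and let $\widehat C_i=\{\theta_i:\theta\in\widehat C\}$ be its projection on coordinate $i$. We call $\widehat C_{\hat\imath}$ the *staircase correction*.

Although (3) involves $m!$ orderings, a greedy search suffices. To decide whether $t\in\widehat C_i$, we collect the candidates that could be placed ahead of $t$. Start from $R=\emptyset$. As long as some $j\notin R\cup\{i\}$ satisfies
$$X_j+\rho(R\cup\{j\})\,s_j>t, \tag{4}$$
add it to $R$. We call the final set $R_i(t)$ the *rivals* of $i$ at $t$.

**Lemma 3.1.** *The set $R_i(t)$ does not depend on the order of the additions. Moreover, $t\in\widehat C_i$ if and only if*
$$|X_i-t|<\rho\big(R_i(t)\cup\{i\}\big)\,s_i .$$

**Theorem 1 (Staircase correction).** *Under (1),*
$$P\big(\theta_i\in\widehat C_i\text{ for all }i\big)\ge1-c(\rho).$$
*The set $\widehat C_{\hat\imath}$ attains $\rho$. In fact, (2) holds with $\varepsilon=0$ and $\lambda=\rho([m])$.*

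**Step-up implementation.** When the radius depends only on the number of contenders, the projection is explicit.

**Proposition 3.2.** *Let $\rho(A)=r_{|A|}$, and let $T_l$ be the $l$-th largest of the numbers $X_j+r_ls_j$, $j\ne i$. Then*
$$\widehat C_i=\bigcup_{k=1}^m\big\{t:\ |X_i-t|<r_ks_i,\ \ t<T_l\text{ for all }l<k\big\}. \tag{5}$$
*Suppose also that all standard errors equal $s$, and write $X_{(1)}\ge\dots\ge X_{(m)}$. Then the convex hull of $\widehat C_{\hat\imath}$ is $(X_{(1)}-r_Ks,\ X_{(1)}+r_1s)$, where*
$$K=\max\{k: X_{(1)}-X_{(l+1)}<(r_k+r_l)s\text{ for all }l<k\}.$$

In particular, a lead of $r_1+r_m$ standard errors is enough to discard all other candidates.

## 4 Optimality

We first show that the cost of a rule is intrinsic: no other construction can attain the rule more cheaply. Write $\theta^*=\max_j\theta_j$.

**Theorem 2 (Attainable rules).** *A radius rule $\rho$ is attained by some valid procedure if and only if $c(\rho)\le\alpha$.*

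*More precisely, let $D$ attain $\rho$ on data with $s_1=\dots=s_m$. Then its worst-case miscoverage, over laws satisfying (1) with $s_1=\dots=s_m$, is at least $c(\rho)$. The same lower bound holds if the target is $\theta^*$.*

The reason is that one mean vector can look different at different resolutions. Suppose the gaps between consecutive means grow geometrically. Whenever the $k$-th best candidate has a large error, the standard error can take the value at which exactly the best $k$ candidates look tied. The procedure then uses its $k$-contender radius and fails. These failures accumulate over $k$.

Call $\rho$ *tight* if $\mathbf S(v^\pi)=\alpha$ for every $\pi$. Under the union bound, $\rho(A)=r_{|A|}$ is tight exactly when $\sum_ka_k=\alpha$. For tight rules, the staircase correction is optimal at every data point.

**Theorem 3 (Smallest valid set).** *Let $\rho$ be tight, and let $D$ be any valid procedure that attains $\rho$. Then*
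$$D(X,s)\supseteq\widehat C_{\hat\imath}(X,s)\qquad\text{for every }(X,s).$$

No symmetry, monotonicity or equivariance of $D$ is assumed. Any procedure contained in $\widehat C_{\hat\imath}$ attains $\rho$, so not a single point can be removed from the staircase correction. Likewise, its convex hull is the shortest valid interval that attains $\rho$.

We note three consequences.

1. *Adaptivity is never free.* The constant rule $\rho\equiv q_\alpha([m])$ is tight. So a valid procedure that is always contained in the simultaneous interval must contain the interior of that interval.
2. *Uncorrected inference cannot be recovered.* Under the union bound, a radius rule has $a_k>0$ for all $k$, so an attainable one has $a_1<\alpha$.
3. *The uniform price is $H_m$.* Under the union bound, $q_\beta$ is attainable if and only if $\beta\le\alpha/H_m$.

The errors in the proof of Theorem 2 are asymmetric. Multiplying them by an independent fair sign makes the estimates symmetric and unbiased, and still leaves a lower bound of $c(\rho)/2$.

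## 5 Plugging standard errors into the zoom correction

The guarantees of [21] are for a fixed scale. We now measure what happens when a random one is substituted.

Suppose first that all standard errors equal $s$, and let $\Delta_j=\theta^*-\theta_j$. The *plug-in zoom test* accepts $\theta$ if $Z_j\le r\vee\Delta_j/(2s)$ for all $j$, where $r$ is the smallest number with $\mathbf S(r\vee\Delta/(2s))\le\alpha$. By Lemma 3.1 of [21], applied to $X/s$, its projection on the winner is
$$\{t:|X_{\hat\imath}-t|\le s\,r(t)\},\qquad r(t)=\min\{r:\mathbf S(r\vee d(t))\le\alpha\}, \tag{6}$$
where $d_{\hat\imath}(t)=0$ and $d_j(t)=(t-X_j)_+/(3s)$ for $j\ne\hat\imath$.

**Theorem 4 (Plug-in zoom correction).** *Over laws satisfying (1) with $s_1=\dots=s_m$, the worst-case miscoverage of (6), and of its convex hull, is exactly $c(q_\alpha)$. This equals $\min\{1,\alpha H_m\}$ for the union bound, and $1-(1-\alpha)^{H_m}$ when the $W_j$ are independent and identically distributed.*

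For Gaussian errors the price is at most logarithmic, whatever the correlation.

**Proposition 5.1.** *Let $W_j=|G_j|$, where $G$ is a centered Gaussian vector with unit variances and nonsingular covariance. Let $S(q)=P(|G_1|>q)$ and $m_{\rm eff}=\alpha/S(q_\alpha([m]))\le m$. Then*
$$c(q_\alpha)\le\alpha(1+\log m_{\rm eff}).$$

With unequal standard errors, the loss can be much larger. Take the variance-adaptive test of [21, Section 5.4] with the union bound, and use $s_j$ as the scale of candidate $j$. With $i^*=\arg\max_j\theta_j$, it accepts $\theta$ if
$$Z_j\le r\vee\frac{\Delta_j}{s_j+s_{i^*}}\ \text{ for all }j,\qquad\text{where }\ \sum_jS\Big(r\vee\frac{\Delta_j}{s_j+s_{i^*}}\Big)=\alpha. \tag{7}$$

**Proposition 5.2.** *The projection of (7) on the winner, and its convex hull, have worst-case miscoverage at least $\min\{1,(m-1)\alpha/2\}$ under (1).*

These losses come from knowing nothing about $s$ beyond (1). In the classical model with a pooled variance estimate there is no loss.

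**Proposition 5.3 (Student's model).** *Suppose $X_j\sim N(\theta_j,\sigma^2)$, with arbitrary dependence across $j$. Suppose $\nu s^2/\sigma^2\sim\chi^2_\nu$ is independent of $X$. Use the union bound with $S$ the two-sided tail of $t_\nu$. Then (6) covers $\theta_{\hat\imath}$ with probability at least $1-\alpha$.*

## 6 Extensions

### 6.1 Arbitrary marginal intervals

The error bars need not have the form $X_j\pm rs_j$. Suppose each candidate has nested intervals $C_j(a)$, with upper endpoints $U_j(a)$ and $P(\theta_j\notin C_j(a))\le a$. Take $a_1\ge\dots\ge a_m$ with sum at most $\alpha$. Let $T_l$ be the $l$-th largest of $U_j(a_l)$, $j\neq i$, and set
$$\widetilde C_i=\bigcup_{k=1}^m\{t\in C_i(a_k): t\le T_l\text{ for all }l<k\}.$$

**Proposition 6.1.** *With probability at least $1-\alpha$, $\theta_i\in\widetilde C_i$ for all $i$. If the $C_j(a)$ are confidence sequences, this holds at all times simultaneously.*

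This covers empirical Bernstein intervals, exact binomial intervals, and the confidence sequences of [12], under any dependence between candidates.

### 6.2 Adaptive sampling

The budget constraint also arises with independent Gaussian data of known variance, if the sample sizes are chosen adaptively. Let candidate $j$ have a stream of i.i.d. $N(\theta_j,1)$ observations with running means $\bar Y_{j,n}$, independently across $j$. Fix $b_n>0$ such that $(\bar Y_{j,n}-\theta_j)/b_n\to0$ almost surely, for example $b_n=\sqrt{\log(n+1)/n}$. Put
$$W_j=\sup_n|\bar Y_{j,n}-\theta_j|/b_n,\qquad S(r)=P(W_j>r).$$

A sampling rule chooses which stream to observe next and when to stop. If it takes $n_j$ observations from stream $j$, set $X_j=\bar Y_{j,n_j}$ and $s_j=b_{n_j}$. The winner is chosen among the sampled candidates. An unsampled candidate has $X_j=0$ and $s_j=\infty$. It therefore counts as a contender, which only weakens requirement (2). A procedure may use all the observations, but it does not know the sampling rule.

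**Theorem 5 (Adaptive sampling).** *The rule $\rho(A)=r_{|A|}$ is attained by a procedure with coverage $1-\alpha$ for every $\theta$ and every sampling rule if and only if*
$$\prod_{k=1}^m\big(1-S(r_k)\big)\ge1-\alpha .$$
*In that case, (5) is such a procedure.*

### 6.3 Near-winners and the population winner

Theorem 1 covers all candidates at once, and Lemma 3.1 computes every projection exactly. Inference on the top $k$ candidates, or on any others chosen after seeing the data, therefore needs no further adjustment.

On the event $\theta\in\widehat C$ we also have
$$\inf\widehat C_{\hat\imath}\le\theta_{\hat\imath}\le\theta^*<\max_j\{X_j+\rho(\{j\})s_j\}.$$
With equal standard errors and $\rho(A)=r_{|A|}$, the outer terms are the endpoints in Proposition 3.2. One interval then covers both the empirical and the population winner, as in [21].

## 7 Numerical illustration

Take $m=1000$, $\alpha=0.1$, normal tails and the union bound. Suppose the standard errors are equal and the winner leads 999 tied candidates. The table gives the distance from $X_{\hat\imath}$ to the lower endpoint, in standard errors. The entries come from the formulas above and from [21, Section 4], not from simulation.

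| Method | Radius at small lead | Lead at which it shrinks | Radius as lead $\to\infty$ | Worst-case miscoverage |
|---|---|---|---|---|
| Bonferroni | 3.89 | never | 3.89 | 0.10 |
| Plug-in zoom | 3.89 | 15.56 | 1.64 | 0.75 |
| Staircase, $a_k=\alpha/(kH_m)$ | 4.35 | 6.83 | 2.47 | 0.10 |
| Staircase, $a_k=\alpha/(k(k+1))$ | 5.33 | 7.29 | 1.96 | 0.10 |

The staircase correction is wider when all candidates are close, as Theorem 3 requires. In return it remains valid, and it starts to shrink at less than half the lead that the zoom correction needs.

## 8 Discussion

With a known noise scale, adapting to the number of contenders costs nothing. With random standard errors, the analyst must divide the error budget among the possible numbers of contenders. Once the whole budget is allocated, the staircase correction is the smallest valid answer.

Our lower bounds concern procedures whose validity rests on (1) alone, or that must withstand an unknown sampling rule. Proposition 5.3 shows that more knowledge of the standard errors can remove the price. The proof of Theorem 2 uses standard errors that vary over a wide range, and we have not determined the trade-off when that range is bounded. Theorem 3 also says nothing about rules that leave part of the budget unspent.

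## References

[1] I. Andrews, T. Kitagawa, A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 2024.

[2] Y. Benjamini, Y. Hechtlinger, P. Stark. Confidence intervals for selected parameters. arXiv:1906.00505, 2019.

[3] Y. Benjamini, D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 2001.

[4] Y. Benjamini, D. Yekutieli. False discovery rate-adjusted multiple confidence intervals for selected parameters. *Journal of the American Statistical Association*, 2005.

[5] W. Brannath, S. Schmidt. A new class of powerful and informative simultaneous confidence intervals. *Statistics in Medicine*, 2014.

[6] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.

[7] V. K. de la Peña, F. Lin, D. Alemayehu, V. H. de la Peña. Mitigating the winner's curse while controlling multiplicity: e-process methods for anytime-valid inference in dose-ranging trials. arXiv:2607.07699, 2026.

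[8] H. Finner, K. Strassburger. The partitioning principle: a powerful tool in multiple decision theory. *Annals of Statistics*, 2002.

[9] W. Fithian, L. Lei. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 2022.

[10] Y. Hochberg. A sharper Bonferroni procedure for multiple tests of significance. *Biometrika*, 1988.

[11] G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, 1983.

[12] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[13] H. Khosravi, X. Huo. Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211, 2026.

[14] A. Painsky. Inferring the winner among dependent binomials. arXiv:2612.20565, 2026.

[15] B. Qu, E. Barrios, E.-G. Siew, H. C. Lee. Inference on winners with hidden risk-taking: stage records and reference data. arXiv:2612.03263, 2026.

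[16] K. Shi, R. F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.

[17] G. Stefansson, W.-C. Kim, J. Hsu. On confidence sets in multiple comparisons. *Statistical Decision Theory and Related Topics IV*, 1988.

[18] Z. Xu, R. Wang, A. Ramdas. Post-selection inference for e-value based confidence intervals. *Electronic Journal of Statistics*, 2024.

[19] D. Ylvisaker. A note on the absence of tangencies in Gaussian sample paths. *Annals of Mathematical Statistics*, 1968.

[20] T. Zrnic, W. Fithian. Locally simultaneous inference. *Annals of Statistics*, 2024.

[21] T. Zrnic, W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

Call a sequence $j_1,\dots,j_l$ of distinct indices other than $i$ a *chain* if
$$X_{j_h}+\rho(\{j_1,\dots,j_h\})s_{j_h}>t\qquad\text{for all }h\le l.$$
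Let $R$ be the final set of any run of the search. Then $R$ contains every chain. Otherwise, let $j_h$ be the first member of a chain outside $R$. We have $\{j_1,\dots,j_h\}\subseteq R\cup\{j_h\}$, so $j_h$ satisfies (4) by monotonicity of $\rho$, and the run could continue. Since every run produces a chain, all runs end in the same set.

$(\Rightarrow)$ Let $\theta$ and $\pi$ satisfy (3), with $\theta_i=t$ and $i=\pi_k$. For $h<k$,
$$t\le\theta_{\pi_h}<X_{\pi_h}+\rho(\{\pi_1,\dots,\pi_h\})s_{\pi_h}.$$
So $\pi_1,\dots,\pi_{k-1}$ is a chain and lies in $R_i(t)$. Hence $|X_i-t|<v_i^\pi s_i\le\rho(R_i(t)\cup\{i\})s_i$.

$(\Leftarrow)$ Run the search by first adding all $j\ne i$ with $X_j\ge t$, in decreasing order of $X_j$. This is allowed because $\rho>0$. Then finish the run in any order. Define
$$\theta_j=\begin{cases}\max\{X_j,t\},&j\in R_i(t),\\ t,&j=i,\\ X_j,&\text{otherwise.}\end{cases}$$
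Let $\pi$ list the rivals in order of addition, then $i$, and then the remaining candidates in decreasing order of $X_j$. The remaining candidates all have $X_j<t$, so $\theta$ is nonincreasing along $\pi$.

We have $X_j=\theta_j$ unless $j=i$ or $j$ is a rival with $X_j<t$. In the first case, the inequality in (3) is our assumption. In the second, it is (4) at the step when $j$ was added. Thus $\theta\in\widehat C$. ∎

### A.2 Proof of Theorem 1

Coverage follows from Proposition 2.1. Let $\lambda=\rho([m])$ and $t\in\widehat C_{\hat\imath}$. Then $t>X_{\hat\imath}-\lambda s_{\hat\imath}$, and every rival satisfies $X_j+\lambda s_j>t$. Hence $R_{\hat\imath}(t)\cup\{\hat\imath\}\subseteq N_\lambda$, and Lemma 3.1 gives (2) with $\varepsilon=0$. ∎

### A.3 Proof of Proposition 3.2

We claim that $|R_i(t)|\ge k-1$ if and only if $t<T_l$ for all $l<k$. If there are at least $l$ rivals, the first $l$ added all satisfy $X_j+r_ls_j>t$, so $t<T_l$. If there are exactly $l-1$ rivals, with $l<m$, no other $j\ne i$ satisfies this inequality, so $t\ge T_l$. This proves the claim, and (5) follows from Lemma 3.1.

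With equal standard errors and $i=\hat\imath$, we have $T_l=X_{(l+1)}+r_ls$. The $k$-th set in (5) is nonempty exactly when $X_{(1)}-r_ks<T_l$ for all $l<k$, and its infimum is then $X_{(1)}-r_ks$. The first set has supremum $X_{(1)}+r_1s$. The others lie below $T_1\le X_{(1)}+r_1s$. ∎

## B Proofs from Section 4

### B.1 Technical lemma

Inequalities between vectors are coordinatewise.

**Lemma B.1 (Extremal errors).** *Let $v\in(0,\infty)^m$. There is a random vector $W\in(0,\infty)^m$ such that*
$$P(\exists j:W_j>u_j)\le\mathbf S(u)\quad\text{for all }u,\qquad\text{with equality at }u=v.$$
*If $\mathbf S(v)<1$ and $0\le w_j<v_j$ for all $j$, then $W$ can be chosen so that also $P(w\le W\le v)>0$.*

*Proof.* For a known law, take the vector $W$ that defines $\mathbf S$.

For the union bound, let $a_j=S(v_j)$. Choose events $E_j$ with $P(E_j)=a_j$ and $P(\bigcup_jE_j)=\mathbf S(v)$, for example consecutive arcs of a circle of length one. Let $B_0$ be an event of probability $\eta$ disjoint from them. For the first claim take $\eta=0$. For the second take
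$$0<\eta\le\min\{1-\mathbf S(v),\ \min_j(S(w_j)-a_j)\}.$$
Draw $U_j$ uniformly from $(0,a_j)$ on $E_j$, from $(a_j,a_j+\eta)$ on $B_0$, and from $(a_j+\eta,1)$ elsewhere. Then $U_j$ is uniform on $(0,1)$, so $W_j=S^{-1}(U_j)$ has tail $S$. Moreover, $\{W_j>v_j\}=E_j$, and $w\le W\le v$ on $B_0$. ∎

Any data that satisfy $Z\le W$ obey (1). In the next two proofs we number the candidates along an ordering $\pi$, so that $v_k=v_k^\pi=\rho([k])$. We write
$$E_\varepsilon=\{\exists k:W_k>v_k+2\varepsilon\},$$
and note that $P(E_\varepsilon)\uparrow\mathbf S(v)$ as $\varepsilon\downarrow0$. On $E_\varepsilon$, the letter $k$ denotes the first index with $W_k>v_k+2\varepsilon$.

### B.2 Proof of Theorem 2

Sufficiency is Theorem 1. For the lower bound, choose $\pi$ with $\mathbf S(v^\pi)=c(\rho)$, and take $W$ from Lemma B.1. Fix $\varepsilon>0$, let $\lambda$ be as in (2), and choose $M$ with $\sqrt M>\max\{1,1/\varepsilon,2\lambda\}$. Set $\theta_j=-M^j$.

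Off $E_\varepsilon$, let $X=\theta$ and let all standard errors equal 1. On $E_\varepsilon$, let all standard errors equal $s=M^{k+1/2}$, and put
$$X_k=\theta_k+(v_k+2\varepsilon)s,\qquad X_j=\theta_j\quad(j\ne k).$$
Then $Z\le W$, so (1) holds. On $E_\varepsilon$,
$$X_k-(v_k+\varepsilon)s=M^k(\varepsilon\sqrt M-1)>0,$$
so $k$ is the winner. For $j>k$,
$$X_k-X_j>M^{k+1}>2\lambda s,$$
so $N_\lambda\subseteq[k]$. By (2), $D\subseteq(0,\infty)$, whereas $\theta_{\hat\imath}\le\theta^*<0$. Both targets are therefore missed with probability at least $P(E_\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

### B.3 Proof of Theorem 3

Suppose that $t\in\widehat C_{\hat\imath}\setminus D$ at some data point $(x,s^0)$, whose winner is $i$. We construct a law under which $D$ is not valid.

There are $\theta$ and $\pi$ satisfying (3) at $(x,s^0)$, with $\theta_i=t$. Number the candidates along $\pi$. The error bounds in (3) are strict, so we may replace $\theta_j$ by $\theta_j+\delta_0(i-j)$ for a small $\delta_0>0$. This keeps $\theta_i=t$ and gives $\theta_1>\dots>\theta_m$.

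Put $w_j=|x_j-\theta_j|/s_j^0<v_j$. Since $\rho$ is tight, $\mathbf S(v)=\alpha<1$. Lemma B.1 then provides $W$ such that $B=\{w\le W\le v\}$ has positive probability. Choose $\varepsilon$ with
$$P(E_\varepsilon)+P(B)>\alpha.$$
Let $\lambda$ be as in (2), and choose $\delta>0$ with $2\lambda\delta<\min_j(\theta_j-\theta_{j+1})$. The events $B$ and $E_\varepsilon$ are disjoint. We define the data as follows.

- On $B$, let $(X,s)=(x,s^0)$.
- On $E_\varepsilon$, let
$$(X_j,s_j)=\begin{cases}\big(\theta_k,\ (\theta_j-\theta_k)/W_j\big),&j<k,\\ \big(\theta_k+(v_k+2\varepsilon)\delta,\ \delta\big),&j=k,\\ (\theta_j,\ \delta),&j>k.\end{cases}$$
- Elsewhere, let $X=\theta$ and $s\equiv1$.

In each case $Z\le W$, so (1) holds.

On $B$, we have $\theta_{\hat\imath}=t\notin D$. On $E_\varepsilon$, candidate $k$ is the unique winner, and $N_\lambda\subseteq[k]$ by the choice of $\delta$. Then (2) gives $D\subseteq[\theta_k+\varepsilon\delta,\infty)$, so $\theta_{\hat\imath}\notin D$. The miscoverage exceeds $\alpha$, a contradiction. ∎

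## C Proofs from Section 5

### C.1 Proof of Theorem 4

*Upper bound.* We show that (6) contains the staircase correction for $\rho=q_\alpha$. Theorem 1 then bounds its miscoverage by $c(q_\alpha)$.

Let $t\in\widehat C_{\hat\imath}$, $A=R_{\hat\imath}(t)\cup\{\hat\imath\}$ and $q=q_\alpha(A)$. By (4), $d_j(t)<q$ for all $j\in A$. For any $r<q$, the number $r'=\max\{r,\max_{j\in A}d_j(t)\}$ is also less than $q$, so
$$\mathbf S(r\vee d(t))\ge\mathbf S_A(r')>\alpha.$$
Hence $r(t)\ge q>|X_{\hat\imath}-t|/s$, where the last step is Lemma 3.1.

*Lower bound.* By Theorem 2, it suffices to show that (6) attains $q_\alpha$; its convex hull then does too. Let $\bar q=q_\alpha([m])$ and $\lambda>\bar q$. If $t$ belongs to (6), then $t\ge X_{\hat\imath}-\bar qs$, because $r(t)\le\bar q$. So $d_j(t)\ge(2\lambda-\bar q)/3$ for $j\notin N_\lambda$. It follows that
$$\mathbf S(r\vee d(t))\le\mathbf S_{N_\lambda}(r)+\mathbf S_{[m]}\big((2\lambda-\bar q)/3\big).$$
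At $r=q_\alpha(N_\lambda)+\varepsilon$, the first term is at most $\max_A\mathbf S_A(q_\alpha(A)+\varepsilon)<\alpha$. The second term tends to zero as $\lambda\to\infty$. For large $\lambda$ we therefore have $r(t)\le q_\alpha(N_\lambda)+\varepsilon$ for all data, which is (2).

*The two special cases.* Let $|A|=k$. For the union bound, $S(q_\alpha(A))=\alpha/k$; sum over $k$. For i.i.d. $W_j$, $P(W_1\le q_\alpha(A))=(1-\alpha)^{1/k}$; multiply over $k$. ∎

### C.2 Proof of Proposition 5.1

Let $M_A=\max_{j\in A}|G_j|$ and $n_A(q)=P(M_A>q)/S(q)$. We first show that $n_A$ is nondecreasing. This is the argument of Ylvisaker [19] and of [6].

Splitting according to the coordinate that attains the maximum gives
$$n_A(q)=\mathbb E\big[h(|G_1|)\ \big|\ |G_1|>q\big],\qquad h(x)=\sum_{i\in A}P(M_A\le x\mid G_i=x).$$
Write $G_j=\gamma_{ij}G_i+V_{ij}$, where $|\gamma_{ij}|\le1$ and the residuals $V_{ij}$ are independent of $G_i$. The $i$-th term of $h(x)$ is the probability that
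$$-(1+\gamma_{ij})x\le V_{ij}\le(1-\gamma_{ij})x\qquad\text{for all }j\in A.$$
This is nondecreasing in $x$. Hence $h$ and $n_A$ are nondecreasing.

Now fix an ordering $\pi$. Put $A_l=\{\pi_1,\dots,\pi_l\}$, $q_l=q_\alpha(A_l)$ and $n_l=n_{A_l}(q_l)=\alpha/S(q_l)$. Then $n_1=1$ and $n_m=m_{\rm eff}$. Suppose $l\ge2$ is the first index with $|G_{\pi_l}|>q_l$. Since the $q_l$ are nondecreasing, $M_{A_{l-1}}\le q_l<M_{A_l}$. This event has probability
$$\alpha-S(q_l)\,n_{A_{l-1}}(q_l)\le\alpha\Big(1-\frac{n_{l-1}}{n_l}\Big)\le\alpha\log\frac{n_l}{n_{l-1}}.$$
The index $l=1$ contributes $\alpha$. Summing over $l$ proves the bound. ∎

### C.3 Proof of Proposition 5.2

Let $r_2=S^{-1}(\alpha/2)$ and $\bar q=S^{-1}(\alpha/m)$. In (7) we always have $r\le\bar q$. Set $\theta_j=-j$, fix $\varepsilon>0$, and let $M$ be large.

Take disjoint events $E_2,\dots,E_m$, each of probability $\min\{S(r_2+2\varepsilon),1/(m-1)\}$. Outside them, let $X=\theta$ and $s\equiv1$. On $E_k$, let
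$$(X_k,s_k)=\big(-k+(r_2+2\varepsilon)M,\ M\big),\qquad(X_j,s_j)=(-j,\ 1/M)\quad(j\ne k).$$
Then (1) holds, and $k$ wins on $E_k$.

Suppose that on $E_k$ the test accepts some $\theta'$ with $\theta'_k\le-k$. Let $\mu$, $i^*$ and $\Delta$ be the maximum, maximizer and gaps of $\theta'$. For $j\ne k$ we have $s_j\le s_{i^*}$, so
$$|X_j-\theta_j'|\le\max\{\bar q/M,\ \Delta_j/2\}.$$
Taking $j=1$ gives $\mu\ge-1-\bar q/M>-2$. Thus $i^*\ne k$ and $s_{i^*}=1/M$.

For $j\notin\{1,k\}$, the same inequality gives $\mu-\Delta_j\le-2+\bar q/M+\Delta_j/2$, so $\Delta_j\ge1/2$ for large $M$. These candidates contribute at most $mS(M/4)$ to the sum in (7). Hence $r\le r_2+\varepsilon$ for large $M$.

Since $X_k-\theta_k'>rs_k$, acceptance now requires $X_k-\theta'_k\le\Delta_k$. That means $X_k\le\mu\le X_{i^*}+\bar q/M<0$, which is false for large $M$. So on $E_k$ the projection lies strictly above $\theta_k$. Let $\varepsilon\downarrow0$. ∎

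### C.4 Proof of Proposition 5.3

It suffices to show that the plug-in zoom test at the true $\theta$ has level $\alpha$. We condition on a total sum of squares, as in conditional calibration [9].

Let $e_j=\Delta_j/2$. For $u>0$, define $\bar r(u)$ by
$$\sum_jS\big(\bar r(u)\vee e_j/u\big)=\alpha.$$
The function $\bar r$ is continuous, nondecreasing and bounded. So $u\mapsto u^2(\bar r(u)^2+\nu)$ is an increasing bijection of $(0,\infty)$. Let $g$ be its inverse, and put
$$Q_j=(X_j-\theta_j)^2+\nu s^2=s^2(Z_j^2+\nu),\qquad u_j=g(Q_j).$$
Each $Z_j$ is independent of $Q_j$ and has tail $S$. Also, $Q_j\sim\sigma^2\chi^2_{\nu+1}$ for every $j$, so all the $u_j$ have the same law.

Suppose coordinate $j$ causes a rejection, that is, $Z_j>\bar r(s)\vee e_j/s$. Then $Q_j>s^2(\bar r(s)^2+\nu)$, so $s<u_j$. Consequently,
$$Z_j^2+\nu=Q_j/s^2>Q_j/u_j^2=\bar r(u_j)^2+\nu,\qquad Z_j>e_j/s\ge e_j/u_j.$$
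Thus $Z_j>\bar r(u_j)\vee e_j/u_j$. Conditioning on $Q_j$ and summing over $j$ gives
$$P(\text{reject})\le\sum_j\mathbb E\,S\big(\bar r(u_j)\vee e_j/u_j\big)=\mathbb E\sum_jS\big(\bar r(u_1)\vee e_j/u_1\big)=\alpha.\qquad∎$$

## D Proofs from Section 6

### D.1 Proof of Proposition 6.1

Number the candidates so that $\theta_1\ge\dots\ge\theta_m$. With probability at least $1-\alpha$, $\theta_k\in C_k(a_k)$ for all $k$. For confidence sequences, this event holds at all times.

On this event, for $h\le l<k$,
$$U_h(a_l)\ge U_h(a_h)\ge\theta_h\ge\theta_k.$$
So for candidate $k$ we have $T_l\ge\theta_k$ for all $l<k$. Hence $\theta_k$ belongs to the $k$-th set in the union that defines $\widetilde C_k$. ∎

### D.2 Proof of Theorem 5

*Sufficiency.* Whatever the sampling rule, $Z_j\le W_j$. The $W_j$ are independent. They have no atoms, because each supremum is attained at a finite $n$. So the true $\theta$ satisfies (3) with probability at least $\prod_k(1-S(r_k))$. The forward direction of Lemma 3.1 and the arguments of Sections A.2 and A.3 are unchanged when some $s_j=\infty$. Thus (5) is valid and attains $\rho$.

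*Necessity.* Let $D$ attain $\rho$. Fix $\varepsilon>0$, the corresponding $\lambda$, and an integer $n_0$. Set $\theta_j=-Mj$.

The sampling rule visits the candidates in the order $m,m-1,\dots,1$. It draws up to $n_0$ observations from candidate $k$, and it ends the whole experiment as soon as
$$|\bar Y_{k,n}+Mk|>(r_k+2\varepsilon)b_n.$$
Let $E$ be the event that this happens for some $k$. The event $E$, the index $k$, the sample sizes and the errors $X_j-\theta_j$ of the sampled candidates depend only on the centered streams. Their joint law is therefore free of $M$.

On $E$, candidates $1,\dots,k-1$ are unsampled. For fixed centered streams and all large $M$, candidate $k$ is the winner and $N_\lambda=[k]$. Then (2) gives $\theta_k\notin D$. Letting $M\to\infty$, validity requires
$$\alpha\ge P(E)=1-\prod_{k=1}^mP\Big(\max_{n\le n_0}|\bar Y_{k,n}-\theta_k|/b_n\le r_k+2\varepsilon\Big).$$
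Let $n_0\to\infty$ and then $\varepsilon\downarrow0$. ∎
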